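\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Lossless shaping of low-contrast patterns near the diffraction scale: a stochastic construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fine a pattern a single phase mask can produce without discarding light. The error is measured by the $L^2$ functional of Gemmer, Venkataramani, Durfee and Moloney, and $\beta$ denotes their space--bandwidth parameter. The stationary phase mask can lose a pattern of $m$ pixels entirely once $m\gg\sqrt\beta$. We prove that at low contrast the true limit is $m\sim\beta$. There is an absolute constant $\kappa_0>0$ such that, when fixed input and target intensities are modulated by arbitrary $m$-pixel patterns of relative depth at most $\kappa_0$ and are normalized to unit power, the optimal error tends to zero uniformly as $\beta/m\to\infty$. A lower bound shows that for flat envelopes this condition on $\beta/m$ is necessary. Both results hold in every dimension, with $m$ pixels per side. The mask comes from a controlled random walk whose steps are nearly tangential to the intensity constraints in both planes. The constant $\kappa_0$ is very small, and we obtain no rate of convergence.
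\end{abstract}

\noindent\textit{Keywords:} Beam shaping; Phase-only holography; Resolution limit; Convex integration

\section{Introduction}

\subsection{Physical description and motivation}
A phase mask redistributes light without absorbing it. Gemmer, Venkataramani, Durfee and Moloney \cite{GVDM} asked how accurately such a mask can focus a ring beam into a prescribed intensity along the optical axis. For a ring of radius $r_0$ and width $W_0$, a target of length $W_T$ at distance $z_d$, and wavenumber $k$, they found that the problem is governed by
\[
\beta=\frac{2kr_0W_0W_T}{4z_d^2-W_T^2}.
\]
The uncertainty principle rules out accurate shaping for $\beta<\pi$, while for a fixed target and large $\beta$ the method of stationary phase supplies a good mask. Romero and Dickey \cite{RD} had reached similar conclusions for shaping in a focal plane.

Targets with fine structure are less well understood. In the computations of \cite[Section 4.2]{GVDM}, the stationary phase mask stops following an oscillatory target as the number $m$ of oscillations grows. Two lengths are involved. Relative to the size of the target, ray optics breaks down at the Fresnel scale $\beta^{-1/2}$, whereas the smallest feature that the aperture can form has size $\beta^{-1}$. In the wide range $\sqrt\beta\ll m\ll\beta$, is it only the ansatz that fails, or does every mask fail?

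A count of parameters is discouraging. The field has about $2\beta/\pi$ real degrees of freedom, and prescribing either of its two intensities imposes about that many conditions, however slowly the prescribed intensity varies. We show nevertheless that every pattern whose contrast is below an absolute constant can be produced, with vanishing error, throughout this range.

\subsection{Mathematical formulation}
Let $\Box=[0,1]^d$, and write $\|\cdot\|$ for the $L^2$ norm of a function or the norm of an operator. For $N>0$ define the unitary map
\[
\F_Nu(\xi)=N^{d/2}\int_{\R^d}u(x)e^{-2\pi iNx\cdot\xi}\,dx .
\]
For nonnegative input and target amplitudes $g,G\in L^2(\R^d)$, the optimal error is
\begin{equation}\label{eq:I}
I_N(g,G)=\inf_\varphi\big\|G-|\F_N(ge^{i\varphi})|\big\|,
\end{equation}
the infimum being over real measurable phases. The norm is taken over all of $\R^d$, so light sent outside the target counts as error.

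The problem of \cite{GVDM} is the case $d=1$. Its variables are the squared radius and $k/(2z)$, in which the two supports are intervals whose lengths have product $2\beta$. Rescaling both to $[0,1]$ gives \eqref{eq:I} with
\[
N=\beta/\pi .
\]
For profiles of unit norm, the main lower bound of \cite{GVDM} becomes $I_N\ge1-\sqrt N$. The stationary phase mask becomes $\varphi_{\rm sp}(x)=2\pi N\int_0^xT$, where $T$ is a monotone map carrying $g^2dx$ to $G^2d\xi$. The case $d=2$ describes a phase-only Fourier hologram.

An \emph{$m$-pixel function} is a function that vanishes outside $\Box$ and is constant on each of the $m^d$ grid cubes of side $1/m$. More generally, let $\mathcal P(m,\kappa)$ be the set of real functions $h$ vanishing outside $\Box$ such that
\[
|h|\le\kappa,\qquad \|h(\cdot+r)-h\|_{L^1}\le m|r|_1\quad\text{for all }r\in\R^d .
\]
If $\kappa\le1/2$, this set contains all real $m$-pixel functions bounded by $\kappa$. For $d=1$ the second condition says that $h$ has total variation at most $m$.

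\subsection{Connection with holography and convex integration}
Masks are usually computed by variants of the Gerchberg--Saxton algorithm \cite{GS}, which carry no guarantee of reaching a small error. The multidimensional form of the stationary phase mask comes from optimal transport, and is an effective starting point for these algorithms \cite{Swan}. Fine general patterns are commonly obtained by giving up part of the light, as in double-phase encoding \cite{HS} or by leaving a region of the target plane unconstrained \cite{PD}. Wyrowski \cite{Wy} bounded the efficiency attainable for a given pattern. Wen et al.\ \cite{Wen} recently found asymptotically optimal holograms for equal spots on a lattice, using the periodicity of the lattice. Kahane's ultraflat polynomials \cite{Ka} solve a discrete analogue in which both amplitudes are constant. We know of no earlier result that gives vanishing error for general patterns with $m\gg\sqrt N$ at any fixed positive contrast.

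Low contrast does not reduce the problem to the implicit function theorem. If a small phase is added to a lens, the resulting change of amplitude is, to first order, given by the Fourier multiplier $\sin(\pi|t|^2/N)$, known as the contrast transfer function \cite{Gu}. It vanishes whenever $|t|^2\in N\Z$, and for $m\gg\sqrt N$ many of these zeros lie in the band of the target.

Our construction instead follows Nash's idea \cite{Na} of adding oscillations of increasing frequency and using their quadratic effect. The oscillations are the steps of a random walk whose covariance depends on its current position. We borrow this device from discrepancy theory \cite{Ba,LM} and from incremental algorithms for spin glasses \cite{Su,Mo}. The main work is to find steps whose variance can be steered in both planes while their linear effect on both intensities is much smaller than the steering.

\subsection{Organization of the paper and summary of main results}
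In Section 2 we consider a flat input and a flat target modulated by $m$ stripes of depth $\kappa$. We prove that
\[
I_N\ge\frac{\kappa m}{2\pi(N+m)},
\]
and, for $d=1$, that the stationary phase mask erases the stripes when $m\gg\sqrt N\gg1$. We also reduce the shaping of flat envelopes to a periodic problem.

Section 3 contains the construction. In Section 4 we deduce our main result, Theorem \ref{thm:main}. There is an absolute constant $\kappa_0>0$ such that, for any fixed nonzero envelopes $g_0,G_0\ge0$ in $L^2(\Box)$,
\[
\sup_{h,H\in\mathcal P(m,\kappa_0)}
I_N\left(\frac{g_0\sqrt{1+h}}{\|g_0\sqrt{1+h}\|},\frac{G_0\sqrt{1+H}}{\|G_0\sqrt{1+H}\|}\right)\longrightarrow0
\qquad\text{as }N/m\to\infty,\ m\ge1 .
\]
The contrast stays fixed in this limit, and the patterns need not be periodic or random. We apply the result to axial patterns and to pixelated holograms. Section 5 discusses its limitations.

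\section{Results obtained through Fourier analysis}

\subsection{Consequences of unitarity}
As observed in \cite{GVDM}, optimizing also over the phase of the target gives
\[
I_N(g,G)=\inf\{\|\F_Nu-v\|:\ |u|=g,\ |v|=G\}.
\]

\begin{lemma}\label{lem:basic}
The optimal error has the following properties.
\begin{enumerate}
\item For all $u,v\in L^2$ we have $I_N(g,G)\le\|\F_Nu-v\|+\||u|-g\|+\||v|-G\|$. In particular $I_N$ is $1$-Lipschitz in each argument.
\item If $g_1,\dots,g_n$ have disjoint supports, and so do $G_1,\dots,G_n$, then $I_N(\sum g_i,\sum G_i)\le\sum I_N(g_i,G_i)$.
\item Let $g,G$ be supported in axis-parallel cubes of sides $\ell,\ell'$, and let $g',G'$ be their norm-preserving rescalings to $\Box$. Then $I_N(g,G)=I_{N\ell\ell'}(g',G')$.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, keep the phases of $u,v$ and replace their moduli by $g,G$. For item 2, add competitors for the separate problems. Item 3 is a change of variables, in which translations contribute only linear phases.
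\end{proof}

Let $U_\R$ be the Fourier multiplier $e^{-i\pi|t|^2/N}$ on $L^2(\R^d)$. Completing the square gives
\begin{equation}\label{eq:lens}
\F_N\big(e^{i\pi N|x|^2}w\big)=e^{i\pi d/4}e^{-i\pi N|\xi|^2}\,U_\R w .
\end{equation}

\subsection{Two limits on resolution}
\begin{theorem}\label{thm:lower}
Let $m\ge2$ be even, let $0<\kappa<1$, and put
\[
g=\one_\Box,\qquad G=\one_\Box\sqrt{1+\kappa\operatorname{sgn}\sin(\pi m\xi_1)} .
\]
\begin{enumerate}
\item For every $N>0$ we have $I_N(g,G)\ge\kappa m/(2\pi(N+m))$.
\item If $d=1$, $N\to\infty$ and $m^2/N\to\infty$, then $|\F_N(ge^{i\varphi_{\rm sp}})|\to\one_\Box$ in $L^2$. The error of the stationary phase mask therefore tends to $\|G-\one_\Box\|$, which is independent of $m$ and at least $\kappa/3$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $u=ge^{i\varphi}$ and $v=\F_Nu$. Let $n$ be the least odd integer with $t=nm/2\ge N$, so that $n\le2N/m+2$. The integral $\int|v|^2e^{2\pi it\xi_1}d\xi$ is the autocorrelation of $u$ at lag $t/N\ge1$ in the first coordinate, so it vanishes. The Fourier series of the square wave shows that $|\int G^2e^{2\pi it\xi_1}d\xi|=2\kappa/(\pi n)$. Since $\|G\|=\|v\|=1$,
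\[
\frac{\kappa m}{\pi(N+m)}\le\big\|G^2-|v|^2\big\|_{L^1}\le2\big\|G-|v|\big\|.
\]

For item 2 we may take $T$ increasing, since $u(x)\mapsto\overline{u(1-x)}$ exchanges the two orientations and preserves $|\F_Nu|$. The function $T(x)-x$ has period $2/m$ and is bounded by $2/m$. If $b$ is its mean, then
\[
\varphi_{\rm sp}(x)=\pi Nx^2+2\pi Nbx+O(N/m^2)
\]
uniformly on $[0,1]$. By \eqref{eq:lens}, the output amplitude is $|U_\R\one_\Box|(\cdot-b)+o(1)$ in $L^2$. Now $b\to0$, and $U_\R$ tends strongly to the identity. Finally, $|G-1|=\kappa/(G+1)\ge\kappa/3$ almost everywhere on $\Box$.
\end{proof}

\subsection{Resolved fields and the periodic propagator}
From here until Section 4, $N$ runs through a sequence tending to infinity. Fields and probability spaces may depend on $N$, and limits are taken along this sequence. Identify $\Box$ with the torus $\T^d$, put $e_t(x)=e^{2\pi it\cdot x}$, and define a unitary operator on $L^2(\T^d)$ by
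\[
Ue_t=e^{-i\pi|t|^2/N}e_t,\qquad t\in\Z^d .
\]
It satisfies
\begin{equation}\label{eq:gal}
U\bar w=\overline{U^{-1}w},\qquad U(e_tw)=e^{-i\pi|t|^2/N}e_t\,(Uw)(\cdot-t/N).
\end{equation}

For jointly measurable random fields on $\T^d$, put $\|u\|_*=(\E\|u\|^2)^{1/2}$, and write $u\approx v$ if $\|u-v\|_*\to0$. We call $u$ \emph{resolved} if
\[
\sup_{N,x}\E|u(x)|^2<\infty\qquad\text{and}\qquad\sup_{|r|\le1/N}\|u(\cdot+r)-u\|_*\to0 .
\]
Given the first condition, the second is equivalent to
\begin{equation}\label{eq:tail}
\E\sum_{|t|>\eps N}|\hat u(t)|^2\to0\qquad\text{for every }\eps>0 .
\end{equation}
This follows from Parseval's identity, averaged over $|r|\le1/N$ for the forward implication. A pair $(u^0,u^1)$ is \emph{linked} if both fields are resolved and $Uu^0\approx u^1$. The superscripts $0$ and $1$ always label the input and target planes. Sums of linked pairs are linked. A deterministic, uniformly bounded field $h$ is \emph{weakly null} if $\hat h(t)\to0$ for each fixed $t$.

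\begin{lemma}\label{lem:cut}
If $(u^0,u^1)$ is linked and $\eta$ is a bounded measurable function independent of $N$, then $(\eta u^0,\eta u^1)$ is linked.
\end{lemma}
\begin{proof}
For $\eta=e_t$ this follows from \eqref{eq:gal}, because $U$ commutes with translations and $u^0(\cdot-t/N)\approx u^0$. Hence it holds for trigonometric polynomials. The general case follows by approximation, since the pointwise moment bound gives $\|(\eta-\eta')u^\nu\|_*=O(\|\eta-\eta'\|)$ uniformly in $N$.
\end{proof}

\begin{lemma}\label{lem:return}
Let $(u^0,u^1)$ be linked, and let $g,G\ge0$ be deterministic, uniformly bounded and supported in $\Box$. Then
\[
I_N(g,G)\le\big\||u^0|-g\big\|_*+\big\||u^1|-G\big\|_*+o(1).
\]
\end{lemma}
\begin{proof}
Let $w$ be the part of $u^0$ with frequencies $|t|\le\eps_NN$. By \eqref{eq:tail}, we can let $\eps_N\to0$ so slowly that $w\approx u^0$, and then $Uw\approx u^1$. Fix $\eta\in C_c^\infty((0,1)^d)$ with $0\le\eta\le1$. The Fourier transform on $\R^d$ of $U_\R(\eta w)-\eta Uw$, at the point $t'$, is
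\[
\sum_t\hat w(t)\,\hat\eta(t'-t)\big(e^{-i\pi|t'|^2/N}-e^{-i\pi|t|^2/N}\big).
\]
The last factor is at most $o(1)(1+|t'-t|)^2$ in modulus. Since $\hat\eta$ decays rapidly, Cauchy--Schwarz gives $\|U_\R(\eta w)-\eta Uw\|\le o(1)\|w\|$. By \eqref{eq:lens} and Lemma \ref{lem:basic}, every realization satisfies
\[
I_N(g,G)\le o(1)\|w\|+\big\||w|-g\big\|+\big\||Uw|-G\big\|+\|(1-\eta)g\|+\|(1-\eta)G\|.
\]
Take expectations, let $N\to\infty$, and then let $\eta\to\one_\Box$ in $L^2$.
\end{proof}

We will smooth white noise with the real kernel
\[
\psi=(2M+1)^{-d/2}\sum_{|t|_\infty\le M}e_t,\qquad\psi_x=\psi(\cdot-x),\qquad\|\psi_x\|=1 .
\]
The next lemma chooses $M$ so that $\psi_x$ sees given fields as constants, while $U^{\pm1}\psi_x$ averages out given patterns.

\begin{lemma}\label{lem:filter}
Given finitely many resolved fields $b$ and finitely many weakly null fields $h$, there is a choice of $M=o(N)$ such that, for all of them,
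\begin{equation}\label{eq:filter}
\E\int\|(b-b(x))\psi_x\|^2dx\to0,\qquad\sup_x\Big|\int h\,|U^{\pm1}\psi_x|^2\Big|\to0 .
\end{equation}
\end{lemma}
\begin{proof}
By a diagonal argument it suffices to treat $M=\lfloor\eps N\rfloor$ for each fixed $0<\eps\le1/4$. Since $\psi^2$ is the Fej\'er kernel, the first expression equals
\[
2\sum_t\E|\hat b(t)|^2\big(1-\widehat{\psi^2}(t)\big)\le2\sum_t\E|\hat b(t)|^2\min(1,|t|_1/M),
\]
which tends to zero by \eqref{eq:tail}.

For $d=1$, the Fourier coefficient of $|U^{\pm1}\psi|^2$ at $t$ vanishes if $|t|>2M$. Otherwise it is $(2M+1)^{-1}$ times a geometric sum of at most $2M+1$ unimodular terms with ratio $e^{\mp2\pi it/N}$. Its modulus is therefore at most $\min(1,N/(4M|t|))$. In dimension $d$ these bounds multiply. Thus, for fixed $\eps$, the second expression is at most a constant times
\[
\sum_t|\hat h(t)|\prod_{i=1}^d(1+|t_i|)^{-1}.
\]
The weights are square summable, and $\hat h$ is bounded in $\ell^2$ and tends to zero pointwise. So the sum tends to zero.
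\end{proof}

\section{Stochastic construction}
Adding $z$ to a field $u$ changes its intensity by $2\Re(\bar uz)+|z|^2$. Write $z=\sigma y$, where $\sigma=iu/|u|$ is the unit tangent to the circle through $u$. The linear term then involves only $\Im y$. We seek random increments for which $\Im y$ is very small in both planes, and for which the variance of $y$ pushes each intensity toward its mean.

In this section $C$ and the constants in $O(\cdot)$ are absolute. Let $0<\tau\le1/10$. A triple of random fields $(\sigma,f,\chi)$, with $f$ and $\chi$ real, is \emph{$\tau$-admissible} if for every $x$
\[
|\sigma(x)|=1,\qquad|f(x)|\le\tau^3,\quad\E f(x)=0,\qquad0\le\chi(x)\le1,\quad\E\chi(x)\ge1-10^{-4}.
\]
The field $f$ will steer the variance, and $\Im y$ will vanish wherever $\chi$ does.

\subsection{A chain of independent phase screens}
We first solve an exact problem for operators on $L^2(\T^d)$. Functions are identified with multiplication operators.

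\begin{lemma}\label{lem:chain}
Let $V$ be a deterministic unitary operator, and let $\Gamma_0,\dots,\Gamma_J$ be deterministic self-adjoint operators of norm at most $2\tau^4$. Let $(s_j,f_j,\chi_j)$, $1\le j\le J$, be independent $\tau$-admissible triples, and put $S_j=s_j^2V$. There are random operators $\Theta_j,K_j,L_j$, determined by the triples and with norms bounded in terms of $J$ alone, such that
\begin{equation}\label{eq:cov}
\E\,\Theta_j\Theta_j^*=1+\Gamma_j\qquad(0\le j\le J)
\end{equation}
and
\begin{equation}\label{eq:pm}
\Theta_j+S_j\Theta_{j-1}S_j^*=2(1+f_j)+K_j,\qquad\Theta_j-S_j\Theta_{j-1}S_j^*=\chi_jL_j\qquad(1\le j\le J).
\end{equation}
Moreover, if $\E_j$ denotes expectation given the $j$th triple, and $\phi$ is a unit vector determined by that triple, then
\begin{equation}\label{eq:KL}
\begin{gathered}
\|\E_jK_j^*\phi\|\le C\tau^4,\qquad\E_j\|K_j^*\phi\|^2\le C\tau^4,\qquad\E_j\|L_j^*\phi\|^2\le C\tau^8,\\
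\E_j\big(\|K_j^*\phi\|^6+\|L_j^*\phi\|^6\big)\le C .
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
For a random operator $R$, let $|R|_p$ be the supremum of $(\E\|R^*\phi\|^p)^{1/p}$ over deterministic unit vectors $\phi$. Then
\[
\|\E R\|\le|R|_2,\qquad\|\E R_1R_2^*\|\le|R_1|_2|R_2|_2,
\]
and $\E\|R^*\phi\|^p\le|R|_p^p\,\E\|\phi\|^p$ for a random vector $\phi$ independent of $R$.

\emph{Step 1: three recursions.} Put $\rho_j=1-\tau^2\chi_j$. For any sequence of operators write $\widetilde R_j=S_jR_{j-1}S_j^*$. Let $A=(A_0,\dots,A_J)$ be deterministic self-adjoint operators, to be chosen in Step 3, and let $\|A\|=\max_j\|A_j\|$. Define
\begin{align*}
X_0&=0,& X_j&=\rho_j\widetilde X_j+f_j,\\
Y_J&=0,& \widetilde Y_j&=\rho_jY_j+f_j,\\
B_0&=A_0,& B_j&=(1-\chi_j)\widetilde B_j+\chi_jA_j .
\end{align*}
The second recursion runs downward and determines $Y_{j-1}$ from $Y_j$. Thus $(X_{j-1},B_{j-1},Y_j)$ is independent of the $j$th triple. Set $\Theta_j=1+X_j+Y_j+B_j$. Substitution gives \eqref{eq:pm} with
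\begin{equation}\label{eq:KLdef}
\begin{aligned}
K_j&=(1+\rho_j)(\widetilde X_j+Y_j)+(2-\chi_j)\widetilde B_j+\chi_jA_j,\\
L_j&=\tau^2(Y_j-\widetilde X_j)+A_j-\widetilde B_j .
\end{aligned}
\end{equation}
Also $\|X_j\|,\|Y_j\|\le J\tau^3$ and $\|B_j\|\le(J+1)\|A\|$.

\emph{Step 2: bounds independent of $J$.} Let $\phi$ be a deterministic unit vector. Admissibility gives
\[
\E\|\rho_j\phi\|^p\le1-\tau^2/2,\qquad\E\|(1-\chi_j)\phi\|^p\le10^{-4}
\]
for $p=2$, and hence for $p=6$, since both norms are at most one. By independence and induction, $\E X_j=0$. In
\[
X_j^*\phi=S_jX_{j-1}^*S_j^*\rho_j\phi+f_j\phi
\]
the first term has mean zero given the $j$th triple, and the second is determined by that triple. Consequently
\[
|X_j|_2^2\le(1-\tau^2/2)|X_{j-1}|_2^2+\tau^6 .
\]
Minkowski's inequality gives $|X_j|_6\le(1-\tau^2/12)|X_{j-1}|_6+\tau^3$. The same reasoning applies to $Y_{j-1}^*\phi=S_j^*(Y_j^*\rho_jS_j\phi+f_jS_j\phi)$, because $|S_j\phi|=|V\phi|$ is deterministic. Hence
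\begin{equation}\label{eq:XY}
\E X_j=\E Y_j=0,\qquad|X_j|_2,|Y_j|_2\le\sqrt2\,\tau^2,\qquad|X_j|_6,|Y_j|_6\le12\tau .
\end{equation}
Similarly $|B_j|_6\le\frac12|B_{j-1}|_6+\|A\|$. Since $B_j-A_j=(1-\chi_j)(\widetilde B_j-A_j)$ for $j\ge1$, we obtain
\begin{equation}\label{eq:B}
|B_j|_2\le|B_j|_6\le2\|A\|,\qquad|B_j-A_j|_2\le0.03\|A\| .
\end{equation}

\emph{Step 3: the choice of $A$.} Put $R_j=X_j+Y_j+B_j$. Equation \eqref{eq:cov} says that $A$ is a fixed point of
\[
\Phi(A)_j=\tfrac12\big(\Gamma_j-\E(B_j-A_j)-\E(B_j-A_j)^*-\E R_jR_j^*\big).
\]
This map takes self-adjoint values. On the ball $\|A\|\le8\tau^4$ we have $|R_j|_2\le2\sqrt2\,\tau^2+16\tau^4\le3\tau^2$, and so
\[
\|\Phi(A)\|\le\tfrac12(2+0.48+9)\tau^4\le8\tau^4 .
\]
The operators $B_j$ are linear in $A$, and $X_j,Y_j$ do not depend on $A$. By \eqref{eq:B}, the Lipschitz constant of $\Phi$ on the ball is at most $0.03+6\tau^2<1$. We take $A$ to be the fixed point.

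Finally, condition on the $j$th triple in \eqref{eq:KLdef}. This fixes $\phi,S_j,\rho_j,\chi_j$ and leaves the law of $(X_{j-1},B_{j-1},Y_j)$ unchanged. So \eqref{eq:KL} follows from \eqref{eq:XY}, \eqref{eq:B} and $\|A\|\le8\tau^4$.
\end{proof}

\subsection{Nearly tangential increments}
We now realize the chain with the propagator $U$. The torus is cut into slabs, each carrying an independent copy of the current field. A carrier wave couples each slab of one plane to the neighboring slabs of the other.

\begin{proposition}\label{prop:step}
Let $h^0,h^1$ be real, resolved and weakly null, with $|h^\nu|\le1$. Let $\mathcal D=(u^\nu,\sigma^\nu,f^\nu,\chi^\nu)_{\nu=0,1}$ consist of resolved fields. Suppose that $(u^0,u^1)$ is linked and that both triples $(\sigma^\nu,f^\nu,\chi^\nu)$ are $\tau$-admissible.

Then $\mathcal D$ can be replaced by fields on another probability space, without changing the law of $\mathcal D(x)$ for any $x$ and $N$, and fields $y^0,y^1$ can be defined there, so that the following hold.
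\begin{enumerate}
\item The pairs $(u^0,u^1)$ and $(\sigma^0y^0,\sigma^1y^1)$ are linked.
\item For all $\nu,x,N$, writing $y=y^\nu(x)$ and $\E_x$ for expectation given $\mathcal D(x)$,
\[
\begin{gathered}
\E_xy=0,\qquad\E_x|y|^6\le C,\\
\E_x|y|^2=1+2f^\nu(x)+O(\tau^4),\qquad\E_x(\Im y)^2\le C\tau^8\chi^\nu(x)^2 .
\end{gathered}
\]
\item For each $\nu$, $\ \int\big|\E|y^\nu|^2-1-\tau^4h^\nu\big|\,dx\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose $M=o(N)$ by Lemma \ref{lem:filter}, applied to the resolved fields $\sigma^\nu,f^\nu,\chi^\nu,h^\nu$ and the weakly null fields $h^\nu$. Until Step 5, $J\ge3$ is a fixed integer.

\emph{Step 1: slabs and chains.} Let $\Sigma_j=\{x\in\T^d:(j-1)/J\le x_1<j/J\}$, with slab indices read modulo $J$. Take independent copies $\mathcal D_1,\dots,\mathcal D_J$ of $\mathcal D$, each defined on the whole torus. The new $\mathcal D$ is defined to equal $\mathcal D_j$ on $\Sigma_j$. Its law at each point is unchanged, and the new pair $(u^0,u^1)$ is linked by Lemma \ref{lem:cut}.

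Let $\omega=(\lfloor N/J\rfloor,0,\dots,0)$ and $Vw=e^{-i\pi|\omega|^2/N}(Uw)(\cdot-\omega/N)$. By \eqref{eq:gal},
\begin{equation}\label{eq:carrier}
U\big(e_\omega p+\overline{e_\omega q}\big)=e_\omega Vp+\overline{e_\omega V^{-1}q}.
\end{equation}
There are two sequences $(\nu_j)$ that alternate between $0$ and $1$. We call them chains, and say that a chain visits slab $j$ in plane $\nu_j$. Each slab in each plane is visited by exactly one chain. We perform the following construction for both chains.

Take $f_j=f^{\nu_j}$ and $\chi_j=\chi^{\nu_j}$ from the copy $\mathcal D_j$. From the same copy take $s_j=\sigma^0$ if $\nu_j=0$, and $s_j=\overline{\sigma^1}$ if $\nu_j=1$. Apply Lemma \ref{lem:chain} with
\[
\Gamma_j=\tau^4\big(h^{\nu_j}+V^*h^{1-\nu_j}V\big).
\]
Define unitary operators $\Lambda_0=1$ and $\Lambda_j=S_j\Lambda_{j-1}$.

\emph{Step 2: smoothed white noise.} Let $\gamma_t$, $t\in\Z^d$, be independent circular complex Gaussians of variance one, independent of the copies. For a bounded operator $R$ determined by the copies, put
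\[
\W[R](x)=\sum_t\gamma_t\langle Re_t,\psi_x\rangle,
\]
with the inner product linear in its first argument. This is a trigonometric polynomial with frequencies $|t|_\infty\le M$. Given the copies, its value at $x$ is a centered circular Gaussian of variance $\|R^*\psi_x\|^2$. Since $V$ commutes with convolutions, $V\W[R]=\W[VR]$.

If $b$ is one of $s_j,\bar s_j,f_j,\chi_j$, and $\|R\|$ is bounded independently of $N$, then
\begin{equation}\label{eq:pull}
\W[bR]\approx b\,\W[R].
\end{equation}
Indeed, the conditional variance of the difference at $x$ is at most $\|R\|^2\|(b-b(x))\psi_x\|^2$, so \eqref{eq:filter} applies.

\emph{Step 3: the increments and their propagation.} Put
\[
p_j=\W[\Theta_j\Lambda_j],\qquad q_{j+1}=Vp_j\qquad(0\le j\le J),
\]
and $z_j=(e_\omega p_j+\overline{e_\omega q_j})/\sqrt2$ for $1\le j\le J$. On $\Sigma_j$, set $Z^0=z_j$ using the chain with $\nu_j=0$, and $Z^1=\bar z_j$ using the chain with $\nu_j=1$.

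By \eqref{eq:cov}, with $\nu=\nu_j$,
\begin{align*}
\E|p_j(x)|^2&=1+\tau^4\big\langle(h^\nu+V^*h^{1-\nu}V)\psi_x,\psi_x\big\rangle,\\
\E|q_j(x)|^2&=1+\tau^4\big\langle(h^\nu+Vh^{1-\nu}V^*)\psi_x,\psi_x\big\rangle .
\end{align*}
Both are at most $2$, and circularity gives $\E\,p_j(x)q_j(x)=0$. It follows from \eqref{eq:filter} that
\begin{equation}\label{eq:mean}
\int\big|\E|z_j|^2-1-\tau^4h^{\nu_j}\big|\,dx\to0 .
\end{equation}

The pair $(p_j,Up_j)$ is linked, since $M=o(N)$ and $|Up_j|$ is a translate of $|q_{j+1}|$. Lemma \ref{lem:cut} and $\omega_1/N\to1/J$ give $V(\one_{\Sigma_j}p_j)\approx\one_{\Sigma_{j+1}}q_{j+1}$. Hence, by \eqref{eq:carrier},
\[
\sqrt2\,U(\one_{\Sigma_j}z_j)\approx\one_{\Sigma_{j+1}}e_\omega q_{j+1}+\one_{\Sigma_{j-1}}\overline{e_\omega p_{j-1}} .
\]
Sum over the visits of both chains to plane $0$. The right sides add up to $\sqrt2\,Z^1$, except on the end slabs $\Sigma_1$ and $\Sigma_J$. Therefore
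\begin{equation}\label{eq:ends}
\limsup_N\|UZ^0-Z^1\|_*\le CJ^{-1/2}.
\end{equation}
The fields $\one_{\Sigma_j}p_j$ and $\one_{\Sigma_j}q_j$ are resolved, so the expected energy of $Z^\nu$ at frequencies $|t|>2N/J$ tends to zero.

\emph{Step 4: tangential and radial parts.} By \eqref{eq:pull} and the identity $s_jV=\bar s_jS_j$,
\[
\bar s_jp_j\approx P:=\W[\bar s_j\Theta_j\Lambda_j],\qquad s_jq_j\approx P':=\W[\bar s_jS_j\Theta_{j-1}S_j^*\Lambda_j].
\]
Thus $\sqrt2\,\bar s_jz_j\approx\Re\big(e_\omega(P+P')\big)+i\Im\big(e_\omega(P-P')\big)$. Using \eqref{eq:pm} and \eqref{eq:pull}, we get $z_j\approx s_jy_j$, where
\[
\sqrt2\,y_j=\Re\Big(e_\omega\big(2(1+f_j)\W[\bar s_j\Lambda_j]+\W[\bar s_jK_j\Lambda_j]\big)\Big)+i\chi_j\Im\big(e_\omega\W[\bar s_jL_j\Lambda_j]\big).
\]
On $\Sigma_j$, set $y^0=y_j$ for the chain with $\nu_j=0$, and $y^1=\bar y_j$ for the other chain. Then $\sigma^\nu y^\nu\approx Z^\nu$, and item 3 follows from \eqref{eq:mean}.

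Fix $x\in\Sigma_j$ and let $\phi=s_j\psi_x$. Given all the copies, $\Re y_j(x)$ and $\Im y_j(x)$ are centered Gaussians. Since $\Lambda_j$ is unitary, their variances are
\[
\big\|(1+f_j(x))\phi+\tfrac12K_j^*\phi\big\|^2\qquad\text{and}\qquad\tfrac14\chi_j(x)^2\|L_j^*\phi\|^2 .
\]
Average over the copies other than $\mathcal D_j$. By \eqref{eq:KL}, the first variance becomes $(1+f_j(x))^2+O(\tau^4)=1+2f_j(x)+O(\tau^4)$. The second becomes at most $C\tau^8\chi_j(x)^2$, and the sixth moments are at most $C$. Since $\mathcal D(x)$ is determined by $\mathcal D_j$, this proves item 2 for every $J$ and $N$.

\emph{Step 5: letting $J$ grow.} Add together the norms $\|Uu^0-u^1\|_*$ and $\|U(\sigma^0y^0)-\sigma^1y^1\|_*$, the expected energies of the four fields $u^\nu,\sigma^\nu y^\nu$ at $|t|>2N/J$, and the integrals in item 3. By \eqref{eq:ends} and the limits above, the upper limit of this sum is at most $CJ^{-1/2}$ for each fixed $J$. We may therefore let $J=J(N)\to\infty$ so slowly that the sum tends to zero. The pointwise second moments are bounded independently of $J$, so the four fields are resolved by \eqref{eq:tail}. All three items now hold.
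\end{proof}

\subsection{Algorithm for the random walk}
Let $\tau_0\le1/10$ be a small absolute constant, to be fixed in Lemma \ref{lem:walk}. Given $0<\tau_*<\tau_0$, choose $0<\delta\le\tau_*^{48}$ so that $n=10(\tau_0-\tau_*)/\delta$ is an integer. Put
\[
\tau_l=\tau_0-l\delta/10,\qquad\alpha_l=\tau_l^4\qquad(0\le l\le n).
\]
These parameters do not depend on $N$, and $n\delta\le1$. Let $h^0,h^1$ be as in Proposition \ref{prop:step}. Start from the linked pair $u_0^0=u_0^1=1$. We omit the superscript when the same formula is used in both planes, and write
\[
a_l(x)=|u_l(x)|^2-\E|u_l(x)|^2
\]
for the fluctuation of the intensity. For $l=0,\dots,n-1$ do the following.
\begin{enumerate}
\item Let $\theta$ be $a_l/\alpha_l$ clipped to $[-1,1]$, and set
\[
f=-\tfrac12\tau_l^3(\theta-\E\theta),\qquad\chi=\min\big(1,(2-2|a_l|/\alpha_l)_+\big).
\]
\item Let $c$ be an independent random complex number, uniform in the disc $|c|\le\delta$. Set $\sigma=i(u_l-c)/|u_l-c|$, with $\sigma=1$ where $u_l=c$. Then $|\Re(\bar u_l\sigma)|\le\delta$.
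\item Apply Proposition \ref{prop:step} with $\tau=\tau_l$. On the new probability space set
\[
u_{l+1}=u_l+\sqrt\delta\,\sigma y .
\]
\end{enumerate}
A restoring force of size $\tau^3$ acts here on fluctuations of size $\tau^4$. The relaxation rate is thus of order $1/\tau$, which will allow the fluctuations to disappear in finite time.

\begin{lemma}\label{lem:walk}
If $\tau_0$ is a sufficiently small absolute constant, then the algorithm is well defined and every pair $(u_l^0,u_l^1)$ is linked. Moreover, with $\mu=10^{-5}$ and an absolute constant $C_1$, in both planes and for all $x$, $N$ and $l\le n$,
\begin{equation}\label{eq:ind}
\E|u_l|^2\le1+2l\delta,\qquad\E(|a_l|-\alpha_l)_+^3\le C_1l\delta^{3/2},\qquad\E a_l^2\le\mu\alpha_l^2 .
\end{equation}
\end{lemma}
\begin{proof}
The claims hold for $l=0$. Assume them at step $l$, and drop this index from $u,a,\tau,\alpha$.

We first check the hypotheses of Proposition \ref{prop:step}. The probability that $\chi(x)\ne1$ is at most $4\mu\le10^{-4}$, so the triples are $\tau$-admissible. Since $u$ is resolved, Cauchy--Schwarz gives $\E\int|a(\cdot+r)-a|\to0$ uniformly for $|r|\le1/N$. Bounded Lipschitz functions of $a$, and their expectations, are therefore resolved. This covers $f$ and $\chi$. For $\sigma$ we use
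\[
|\sigma(x)-\sigma(x')|^2\le4\,\frac{|u(x)-u(x')|}{|u(x)-c|}.
\]
The average of $|u(x)-c|^{-1}$ over $c$ is at most $2/\delta$, so $\sigma$ is resolved too. Hence the proposition applies, and the new pair is linked. The pointwise relations in items 1 and 2 of the algorithm survive the change of probability space, because the law of $\mathcal D(x)$ is preserved.

Fix $x$. Since $\E f=0$, we have $\E|y|^2=1+O(\tau^4)\le2$. Also
\begin{equation}\label{eq:growth}
\E|u_{l+1}|^2=\E|u|^2+\delta\,\E|y|^2,
\end{equation}
which gives the first bound in \eqref{eq:ind}. The change of the fluctuation is
\[
\Delta=a_{l+1}-a=2\sqrt\delta\,\Re(\bar u\sigma y)+\delta(|y|^2-\E|y|^2),
\]
and $|\Re(\bar u\sigma y)|\le\delta|y|+|u||\Im y|$. Where $|a|\ge\alpha$ we have $\chi=0$, so $\Im y=0$ almost surely. Where $|a|<\alpha$ we have $|u|\le2$. Proposition \ref{prop:step} therefore yields
\begin{equation}\label{eq:Delta}
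\begin{gathered}
\E_x\Delta=-\delta\tau^3(\theta-\E\theta)+O(\delta\tau^4),\\
\E_x\Delta^2\le C\delta\tau^8\one_{\{|a|<\alpha\}}+C\delta^2,\qquad\E_x|\Delta|^3\le C\delta^{3/2}.
\end{gathered}
\end{equation}

For the second bound, fix a sign and let $b=\pm a-\alpha$. Its increment is $\Delta'=\pm\Delta+\alpha-\alpha_{l+1}$, where $0\le\alpha-\alpha_{l+1}\le0.4\,\delta\tau^3$. On $\{b>0\}$ we have $\theta=\pm1$, while $|\E\theta|\le\sqrt\mu$. On that event, for small $\tau_0$,
\[
\E_x\Delta'\le\delta\tau^3(-1+\sqrt\mu+0.4+C\tau)\le0,\qquad\E_x(\Delta')^2\le C\delta^2 .
\]
Taylor's theorem gives
\[
(b+\Delta')_+^3\le b_+^3+3b_+^2\Delta'+3b_+(\Delta')^2+|\Delta'|^3 .
\]
As $\E b_+\le\E|a|\le1$, the quantity $\E b_+^3$ increases by at most $C\delta^{3/2}$, with $C$ independent of $C_1$. Adding the two signs proves the second bound and fixes $C_1$.

For the third bound, note that $\alpha a\theta=a^2-|a|(|a|-\alpha)_+$. By H\"older's inequality, \eqref{eq:ind} and $l\delta\le1$,
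\[
\E(a\theta)\ge\alpha^{-1}\E a^2-C\delta^{1/6}.
\]
Now use \eqref{eq:Delta}, together with $\E a=0$, $\E|a|\le\tau^4$ and $\delta^{1/6}\le\tau^8$:
\[
\E a_{l+1}^2=\E a^2+2\E(a\Delta)+\E\Delta^2\le\Big(1-\frac{2\delta}\tau\Big)\E a^2+C\delta\tau^8 .
\]
Take $\tau_0$ so small that $C\tau_0\le\mu$. Since $2\delta\le\tau$, the right side is at most
\[
\mu\tau^8(1-\delta/\tau)\le\mu(\tau-\delta/10)^8=\mu\alpha_{l+1}^2 .\qedhere
\]
\end{proof}

Fix this value of $\tau_0$, and put $\kappa_1=2\tau_0^5/(1+10\tau_0)$.

\begin{theorem}\label{thm:flat}
Let $h^0,h^1$ be real, resolved and weakly null, with $|h^\nu|\le1$. Then
\[
I_N\big(\one_\Box\sqrt{1+\kappa_1h^0},\ \one_\Box\sqrt{1+\kappa_1h^1}\big)\to0 .
\]
\end{theorem}
\begin{proof}
Run the algorithm. By \eqref{eq:growth} and item 3 of Proposition \ref{prop:step},
\[
\E|u_n^\nu|^2=1+n\delta+\Big(\delta\sum_{l<n}\tau_l^4\Big)h^\nu+o(1)\qquad\text{in }L^1(\T^d).
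\]
Lemma \ref{lem:walk} gives $\E|a_n^\nu|\le\tau_*^4$. As $\tau_*\to0$, we have $n\delta\to10\tau_0$ and $\delta\sum_{l<n}\tau_l^4\to2\tau_0^5$. So, given $\eps>0$, we can fix $\tau_*$ such that the linked pair $w^\nu=u_n^\nu/\sqrt{1+10\tau_0}$ satisfies
\[
\limsup_N\ \E\int\big||w^\nu|^2-1-\kappa_1h^\nu\big|\,dx\le\eps^2 .
\]
Since $(A-B)^2\le|A^2-B^2|$ for numbers $A,B\ge0$, Lemma \ref{lem:return} gives $\limsup_NI_N\le2\eps$.
\end{proof}

\section{Applications}

\subsection{Patterns on arbitrary envelopes}
Put $\kappa_0=\kappa_1/3$. This constant does not depend on the dimension.

\begin{theorem}\label{thm:main}
Let $d\ge1$, and let $g_0,G_0\ge0$ be nonzero functions in $L^2(\Box)$. For every $\eps>0$ there is $Q=Q(\eps,g_0,G_0)$ with the following property. If $m\ge1$, $N\ge Qm$ and $h,H\in\mathcal P(m,\kappa_0)$, then the profiles
\[
g=\frac{g_0\sqrt{1+h}}{\|g_0\sqrt{1+h}\|},\qquad G=\frac{G_0\sqrt{1+H}}{\|G_0\sqrt{1+H}\|}
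\]
satisfy $I_N(g,G)<\eps$.
\end{theorem}
\begin{proof}
Otherwise there is a sequence of data with $N/m\to\infty$ and $I_N(g,G)\ge\eps$. Pass to a subsequence along which $h$ and $H$ have weak-$*$ limits $h_\infty$ and $H_\infty$ in $L^\infty$. Let $g_\infty,G_\infty$ be the normalized profiles corresponding to these limits, and put
\[
h'=\frac{h-h_\infty}{1+h_\infty},\qquad H'=\frac{H-H_\infty}{1+H_\infty}.
\]
The normalizing constants converge, so $g-g_\infty\sqrt{1+h'}$ and $G-G_\infty\sqrt{1+H'}$ tend to zero in $L^2$.

The functions $h',H'$ tend weakly to zero and are bounded by $2\kappa_0/(1-\kappa_0)\le\kappa_1$. Translation by $O(1/N)$ changes them by $o(1)$ in $L^2$. Indeed, this holds for $h,H$ because $m/N\to0$, and it holds for the fixed functions $h_\infty,H_\infty$. Their restrictions to any fixed cube, rescaled to $\Box$ and periodized, are therefore weakly null and resolved. The same is true when $N$ is replaced by a fixed multiple of $N$.

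Next we cut the limiting envelopes into cubes of equal power. Approximate $g_\infty$ and $G_\infty$ by nonnegative step functions of norm one, each built from finitely many disjoint cubes. For small $\lambda>0$, pack each cube on which a step function is positive with a grid of smaller cubes, each carrying power exactly $\lambda$. The uncovered power tends to zero with $\lambda$. So does the power lost by discarding small cubes until the two planes have equally many. We obtain functions $g'=\sum_ig_i$ and $G'=\sum_iG_i$, independent of $N$ and within $\eps/10$ of $g_\infty$ and $G_\infty$. In each finite sum the terms are multiples of indicators of disjoint cubes, and $\|g_i\|^2=\|G_i\|^2=\lambda$.

Since $\sqrt{1+\kappa_1}\le2$, items 1 and 2 of Lemma \ref{lem:basic} give
\[
I_N(g,G)\le0.4\,\eps+o(1)+\sum_iI_N\big(g_i\sqrt{1+h'},\,G_i\sqrt{1+H'}\big).
\]
Each term of the sum tends to zero, by item 3 of that lemma and Theorem \ref{thm:flat}. This is a contradiction.
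\end{proof}

\subsection{Oscillatory patterns on the optical axis}
For flat envelopes, the construction and the lower bound determine the resolution threshold.

\begin{corollary}\label{cor:iff}
Fix $d\ge1$ and $0<\kappa\le\kappa_0$. Let $\mathcal E(m,N)$ be the supremum of $I_N(\one_\Box,\one_\Box\sqrt{1+H})$ over real $m$-pixel functions $H$ with mean zero and $|H|\le\kappa$. Along any sequence of pairs $(m,N)$ with $m$ even,
\[
\mathcal E(m,N)\to0\qquad\text{if and only if}\qquad m/N\to0 .
\]
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:main} with item 1 of Theorem \ref{thm:lower}.
\end{proof}

To return to ring beams, fix the geometry, the input beam and an axial envelope $F_T(z)$, so that $\beta$ is proportional to $k$. Consider target intensities proportional to $F_T^2(z)(1+H(z))$, with the peak intensity chosen by the normalization of \cite{GVDM}. Total variation is unchanged by the monotone substitution $z\mapsto k/(2z)$. Theorem \ref{thm:main} therefore shows that the optimal relative error tends to zero as $k\to\infty$ whenever $|H|\le\kappa_0$ and $H$ has total variation $o(\beta)$. This covers oscillations of depth at most $\kappa_0$ with $o(\beta)$ maxima, however irregularly they are spaced.

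\subsection{Pixelated holograms}
For $d=2$, the next result says that a low-contrast image needs only a bounded number of mask pixels per image pixel to reach a prescribed accuracy.

\begin{corollary}
For every $d\ge1$ and $\eps>0$ there are $Q>0$ and an integer $R$ with the following property. Let $m\ge1$ be an integer, let $N=Qm$, and let $H$ be a real $m$-pixel function with mean zero and $|H|\le\kappa_0$. Then some $Rm$-pixel phase $\varphi$ satisfies
\[
\big\|\one_\Box\sqrt{1+H}-|\F_N(\one_\Box e^{i\varphi})|\big\|<\eps .
\]
\end{corollary}
\begin{proof}
Given $\eps'>0$, Theorem \ref{thm:main} provides $Q$ and a field $u$ with $|u|=\one_\Box$ whose error is less than $\eps'$. The norm of $\F_Nu$ outside $\Box$ is then less than $\eps'$, so
\[
\|u(\cdot+r)-u\|\le2\eps'+2\pi N|r|_1 .
\]
Let $u'$ be the average of $u$ on the grid cubes of side $1/(Rm)$. Jensen's inequality gives
\[
\|u-u'\|\le2^{d/2}\sup_{|r|_\infty\le1/(Rm)}\|u(\cdot+r)-u\|\le2^{d/2}(2\eps'+2\pi dQ/R).
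\]
With $\varphi=\arg u'$ we have $\|u-\one_\Box e^{i\varphi}\|\le2\|u-u'\|$. Choose $\eps'$ small and then $R$ large.
\end{proof}

\section{Summary and discussion}
For the axial problem with flat envelopes and a fixed contrast $0<\kappa\le\kappa_0$, our results distinguish three regimes as $\beta\to\infty$.
\begin{enumerate}
\item For $m\lesssim\sqrt\beta$, the optimal error tends to zero. This range contains the traditional domain of ray optics.
\item For $\sqrt\beta\ll m\ll\beta$, the stationary phase mask can lose the pattern completely, but the optimal error still tends to zero uniformly over all patterns. No refinement of the uncertainty principle bounds in \cite{GVDM}, or any other argument, can give a nonvanishing lower bound for these targets.
\item For $m\gtrsim\beta$, there are patterns for which every mask has an error bounded away from zero.
\end{enumerate}

These are statements about existence and scaling in the $L^2$ norm. The value of $\kappa_0$ produced by the proof is far too small for practical use, and in particular does not cover the deep modulation in the numerical example of \cite{GVDM}. The dependence of $Q$ on $\eps$ comes from a compactness argument and is not explicit.

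Smallness of the contrast is used in Lemma \ref{lem:chain}, where the prescribed covariance must be close to the identity. We do not know whether Theorem \ref{thm:main} holds for every contrast below one, or whether there is a critical contrast above which general patterns cannot be shaped at this resolution.

\end{document}
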